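\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Qb}{\mathbb{Q}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}

\title{System Identification Beyond the $1/T$ Rate:\\
Optimal Sample Complexity for Every Known\\ Noise Density Bounded Above and Below}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bounded noise can allow a linear system to be identified from $T$ samples with error of order $1/T$, and this rate has been reported to be optimal whenever the noise density is bounded. We show that it can be beaten, and we determine by how much. We consider stable systems of fixed dimension whose noise coordinates are i.i.d.\ with a known density, supported on an interval and bounded above and below there. For every such density, we find the minimax sample complexity up to constant factors, jointly in the accuracy and the confidence level. No smoothness is assumed. The rate $1/T$ is optimal exactly when translation by $h$ changes the density by $O(\sqrt{|h|})$ in $L^2$. Some densities arbitrarily close to uniform allow error $\exp(-cT/\ln^2T)$, while none in the class allows the rate $\exp(-cT/\ln T)$. More generally, for a nondecreasing sequence $\tau_k$, some density allows $k$ binary digits to be learned from $O(\tau_k)$ samples if and only if $\sum_k1/\tau_k<\infty$.
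\end{abstract}

\section{Introduction}

\IEEEPARstart{H}{ow} long an experiment must run before it yields an accurate model is a basic question in data-driven control. Upper bounds answer it for a particular algorithm, and lower bounds tell us when to stop looking for a better one. The standard test case is the estimation of $\A\in\Rb^{n\times n}$ from one trajectory $\x_1,\dots,\x_T$ of
\begin{equation}\label{lti}
\x_{t+1}=\A\x_t+\bw_t .
\end{equation}
For stable systems with Gaussian noise, the best error is of order $1/\sqrt T$, and ordinary least squares (OLS) attains it \cite{simchowitz,jedra}.

Bounded noise changes the answer. Li et al.\ \cite{li} proved that set membership estimation (SME) has error $1/T$, up to logarithms, when the noise visits the boundary of its support often enough. The analysis has since been extended to convex noise sets \cite{xu}, bilinear systems \cite{yi}, and analytic systems \cite{musavi}. Zeng, Yu, and Ozay \cite{zeng} stated a matching lower bound: accuracy $\epsilon$ requires $\Omega(1/\epsilon)$ samples. Their hypotheses admit every bounded, zero-mean probability density function (pdf) on an interval. Their proof, however, accounts only for the information at the two endpoints of the interval. We will see that the interior can carry much more, so that the bound is false in the stated generality.

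In this paper, we find the bound that replaces it. Let the noise pdf $f$ be known and bounded above and below on $[-1,1]$, and let $\cE(r)=\Eb[e^{-|w-w'|/r}]/(2r)$ for independent draws $w,w'$ from $f$. For a compact set of stable matrices with nonempty interior, we prove that accuracy $\epsilon$ with probability $1-\delta$ takes
\begin{equation}\label{formula}
\Theta\left(\sup_{\epsilon\le r\le1}\ \inf_{0<s<r}\ \frac{\ln(r/s)+\ln(1/\delta)}{\cE(s)-\cE(r)}\right)
\end{equation}
samples, for all small $\epsilon$ and all $\delta\le1/2$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}). The constants depend on the set of matrices, hence on $n$, but on $f$ only through its two bounds. We use \eqref{formula} to decide when the rate $1/T$ is optimal (Theorem~\ref{thm:valid}) and which faster rates are possible (Theorem~\ref{thm:range}). Table~\ref{tab} collects the consequences.

The closest statistical work concerns the location of a known density. Nonstandard rates caused by isolated singularities are classical \cite{ih}, and Le Cam \cite{lecam} and Birg\'e \cite{birge} give general upper bounds in terms of Hellinger entropy. Gupta et al.\ bound the error through a smoothed Fisher information \cite{gupta1}, and construct minimax estimators without an explicit rate \cite{gupta2}. Compton and Valiant \cite{compton} show that the two-point lower bound is nearly attainable for unimodal densities and can be arbitrarily loose otherwise. For regression with i.i.d.\ design, variational formulas for the Bayes error are known when the dimension grows in proportion to the sample size \cite{barbier}. To our knowledge, matching finite-sample bounds for arbitrary measurable densities bounded above and below were not previously available for \eqref{lti}.

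\begin{table}[t]
\caption{Sample Complexity for a Known pdf Bounded Above and Below ($n$ and $\delta$ Fixed).}
\label{tab}
\centering
\begin{tabular}{l|l|l}
\toprule
\textbf{Samples for accuracy $\epsilon$} & \textbf{Error after $T$ samples} & \textbf{Status}\\
\midrule
$\Theta(1/\epsilon)$ & $\Theta(1/T)$ & iff $\|f(\cdot+h)-f\|^2=O(|h|)$ (Thm.~\ref{thm:valid})\\
$\Theta(\epsilon^{-1/\beta})$, $\beta>1$ & $\Theta(T^{-\beta})$ & occurs (Thm.~\ref{thm:range})\\
$\Theta\big(\ln\frac1\epsilon\,(\ln\ln\frac1\epsilon)^2\big)$ & $\exp(-\Theta(T/\ln^2T))$ & occurs (Thm.~\ref{thm:range})\\
$O\big(\ln\frac1\epsilon\,\ln\ln\frac1\epsilon\big)$ & $\exp(-\Omega(T/\ln T))$ & impossible (Thm.~\ref{thm:range})\\
\bottomrule
\end{tabular}
\end{table}

\textbf{Notation.} Vectors and matrices are in boldface, $x^{(i)}$ is the $i$th entry of $\x$, and $\mathbf e_1$ is the first basis vector. We write $\|\cdot\|_2$ for the Euclidean or spectral norm and $\rho(\cdot)$ for the spectral radius. For functions, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$ with Lebesgue measure, and $\hat f(\xi)=\int f(w)e^{\mathrm i\xi w}dw$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\Ac$, $m$, and $M$ below, and may change from line to line. We write $a\asymp b$ or $a=\Theta(b)$ if $cb\le a\le Cb$.

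\section{Preliminaries}

We make three assumptions on \eqref{lti}.

\begin{assumption}[Stability]\label{as:stable}
The matrix $\A$ lies in a known compact set $\Ac\subset\Rb^{n\times n}$ with nonempty interior, and $\rho(\A)<1$ throughout $\Ac$.
\end{assumption}

\begin{assumption}[Noise Density]\label{as:noise}
The variables $w_t^{(i)}$ are i.i.d.\ over $t$ and $i$, with a known pdf $f$ that vanishes outside $[-1,1]$ and satisfies $0<m\le f\le M$ on $[-1,1]$.
\end{assumption}

\begin{assumption}[Initial State]\label{as:init}
$\x_0=0$.
\end{assumption}

Rescaling the state reduces any other noise bound to $1$. The bound $f\le M$ implies the boundary hypothesis of \cite[Assumption~3]{zeng}, and $f\ge m$ supplies the boundary visits on which SME relies. We do not need the noise to have zero mean, although it does in all our examples. As in the minimax problem of \cite{zeng}, the noise law is fixed and only $\A$ varies.

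\begin{definition}[Sample Complexity]
Let $T_f^*(\epsilon,\delta)$ be the least $T\ge1$ for which some estimator $\hat\A_T$, based on $\x_1,\dots,\x_T$, satisfies
\begin{equation}\label{goal}
\inf_{\A\in\Ac}\Pb_\A\big(\|\hat\A_T-\A\|_2\le\epsilon\big)\ge1-\delta .
\end{equation}
\end{definition}

\begin{definition}[Energy at a Scale]
For $r>0$, let $k_r(w)=e^{-|w|/r}/(2r)$ and $f_r=f*k_r$, and let $f_0=f$. Set $\cE(r)=\langle f,f_r\rangle$. For $\delta\in(0,1/2]$ and $L=\ln(1/\delta)$, define
\[
\lambda(r)=\inf_{0<s<r}\frac{\ln(r/s)+L}{\cE(s)-\cE(r)},\qquad
N_f(\epsilon,\delta)=\sup_{\epsilon\le r\le1}\lambda(r).
\]
\end{definition}

Informally, $\cE(s)-\cE(r)$ is the energy of $f$ at wavelengths between $s$ and $r$. It measures the evidence that one sample provides for improving the accuracy from $r$ to $s$. The numerator is the evidence needed to choose among polynomially many (in $r/s$) candidates. An estimator has to get past every scale $r\ge\epsilon$, but it may do so by aiming at any finer scale $s$, even one far below $\epsilon$.

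\section{Main Results}

\subsection{Minimax Sample Complexity Lower Bound}

\begin{theorem}[Minimax Lower Bound]\label{thm:lower}
Let Assumptions~\ref{as:stable}--\ref{as:init} hold. There are $c,\epsilon_0>0$, depending only on $\Ac,m,M$, such that for all $\epsilon\in(0,\epsilon_0]$ and $\delta\in(0,1/2]$, an estimator satisfies \eqref{goal} only if
\[
T\ge c\,N_f(\epsilon,\delta).
\]
\end{theorem}

The proof is in Appendix~C. The set $\Ac$ may be a small ball around any stable matrix, so the bound does not rest on exceptional systems.

The difficulty is that $f$ may have a large amount of energy at wavelengths too short to be useful. This energy makes any two nearby systems easy to tell apart, so a two-point argument cannot prove the theorem (see Section~\ref{sec:ex}). We instead bound the second and third moments of a likelihood ratio averaged over a segment of matrices. The moment method for mixtures is standard \cite{ingster}, and our scale-by-scale use of it is modeled on the $L^2$ regime of multiplicative chaos \cite{kahane}. A further obstacle is that the regressor $\x_t$ is built from the same irregular noise, and its oscillations can resonate with those of $\bw_t$. Lemma~\ref{lem:avg} shows that such resonances are rare.

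\subsection{A Matching Estimator}

Let $D=\sqrt n+\max_{\A\in\Ac}\|\A\|_2$. Given a resolution $s\in(0,1]$, estimate the $i$th row of $\A$ by
\begin{equation}\label{est}
\hat{\mathbf a}_i\in\operatorname*{arg\,max}_{\bv\in s\mathbb Z^n,\ \|\bv\|_2\le D}\ \sum_{t=0}^{T-1}f_s\big(x_{t+1}^{(i)}-\bv^\top\x_t\big).
\end{equation}

\begin{theorem}[Upper Bound]\label{thm:upper}
Let Assumptions~\ref{as:stable}--\ref{as:init} hold, and let $\epsilon\in(0,1]$ and $\delta\in(0,1/2]$. There is a resolution $s$, determined by $f,\epsilon,\delta,\Ac,m,M$, such that the estimator \eqref{est} satisfies \eqref{goal} whenever $T\ge C\,N_f(\epsilon,\delta)$.
\end{theorem}

The proof and the choice of $s$ are in Appendix~D. Testing over a net follows \cite{lecam,birge}, and smoothing the density first follows \cite{gupta1}. The estimator is an exhaustive search, and we make no claim about its computational cost. Theorems~\ref{thm:lower} and~\ref{thm:upper} together give $T_f^*\asymp N_f$, which is \eqref{formula}.

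\subsection{How Far the $1/T$ Rate Can Be Improved}

We first identify the densities for which the conclusion of \cite[Theorem~1]{zeng} holds. In this subsection, constants implied by $O$, $\Omega$, and $\Theta$ may also depend on $f$.

\begin{theorem}[Optimality of $1/T$]\label{thm:valid}
Let Assumptions~\ref{as:stable}--\ref{as:init} hold. The following are equivalent.
\begin{enumerate}
\item[(a)] $\sup_{h\ne0}\|f(\cdot+h)-f\|^2/|h|<\infty$.
\item[(b)] $T_f^*(\epsilon,\delta)=\Theta(\ln(1/\delta)/\epsilon)$, uniformly over $\epsilon\le\epsilon_0$ and $\delta\le1/2$.
\item[(c)] For some fixed $\delta\le1/2$, $T_f^*(\epsilon,\delta)=\Omega(1/\epsilon)$ as $\epsilon\to0$.
\end{enumerate}
\end{theorem}

Condition (a) holds if $f$ has bounded variation, because then $\int|f(w+h)-f(w)|\,dw=O(|h|)$. It therefore covers uniform and truncated Gaussian noise. Without (a), the lower bound that survives is a summability condition.

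\begin{theorem}[Attainable Rates]\label{thm:range}
Let Assumptions~\ref{as:stable} and~\ref{as:init} hold, and fix $\delta\in(0,1/2]$.
\begin{enumerate}
\item[(a)] Every $f$ satisfying Assumption~\ref{as:noise} obeys
\[
\sum_{k:\,2^{-k}\le\epsilon_0}\frac1{T_f^*(2^{-k},\delta)}\le C .
\]
\item[(b)] Let $(\tau_k)_{k\ge0}$ be positive, with $\tau_k\le\tau_{k+1}\le2\tau_k$ and $\sum_k1/\tau_k<\infty$. For every $\zeta\in(0,1/4]$, there is an even pdf $f$ on $[-1,1]$ with $|f-\frac12|\le\zeta$ there, equal to $\frac12$ for $\frac12\le|w|\le1$, such that $T_f^*(2^{-k},\delta)=\Theta(\tau_k)$ as $k\to\infty$.
\end{enumerate}
Consequently, for any positive nondecreasing sequence $(\tau_k)$, the bound $T_f^*(2^{-k},\delta)=O(\tau_k)$ holds for some pdf bounded above and below on $[-1,1]$ if and only if $\sum_k1/\tau_k<\infty$.
\end{theorem}

Both theorems are proved in Appendix~E. The last three rows of Table~\ref{tab} correspond to $\tau_k$ of order $2^{k/\beta}$, $k\ln^2k$, and $k\ln k$.

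The densities in (b) satisfy all the noise assumptions of \cite{zeng}, so those with $\tau_k=o(2^k)$ contradict the $\Omega(1/\epsilon)$ bound on $\Ac$. The end of Appendix~D gives a counterexample over all stable scalar systems as well. The step that fails is inequality (b) in the proof of \cite[Lemma~1]{zeng}, which bounds the $L^1$ distance between $f$ and a translate of $f$ by the mass near the endpoints.

\section{Examples}\label{sec:ex}

The following examples are analytical. The first two are derived in Appendix~F.

\textbf{A chirp.} The density in Theorem~\ref{thm:range}(b) is uniform plus a small sinusoid whose frequency is about $2^k$ on an interval of length about $1/\tau_k$. For $\tau_k$ of order $(k+1)^\beta$ with $\beta>1$,
\begin{equation}\label{chirp}
T_f^*(\epsilon,\delta)\asymp\ln^{\beta-1}(1/\epsilon)\,\ln\frac1{\epsilon\delta},
\end{equation}
with constants depending on $f$. Lowering the failure probability from $1/2$ to $\epsilon$ costs only a constant factor here. For uniform noise, it costs a factor of order $\ln(1/\epsilon)$.

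\textbf{A single frequency.} Let $f(w)=\frac12+\frac14\sin(2\pi\nu|w|)$ on $[-1,1]$, where $\nu=2^\ell$ for an integer $\ell\ge1$. For fixed $\delta$, uniformly in $\nu$,
\begin{equation}\label{single}
T_f^*(\epsilon,\delta)\asymp\min\Big\{\frac1\epsilon,\ \ln\nu+\frac1{(\nu\epsilon)^2}\Big\}.
\end{equation}
The oscillation is of no use until $T$ reaches order $\ln\nu$. Increasing $T$ by a constant factor then lowers the error from order $1/\ln\nu$ to order $1/\nu$. Yet any two given matrices at distance at least $1/\nu$ can be distinguished with $O(1)$ samples. Two-point bounds therefore miss $T_f^*$ by an unbounded factor, even with $m$ and $M$ fixed.

\textbf{Comparison with SME.} The membership set consists of the matrices whose residuals all lie in $[-1,1]^n$. By a union bound, with probability at least $1-\delta$ we have $\|\bw_t\|_\infty\le1-\delta/(2nMT)$ for all $t<T$. The states are bounded, so the set then contains a ball of radius $c\delta/T$ around $\A$. The two hybrid estimators of \cite{zeng} minimize a convex function over this set, so each either coincides with an OLS solution or lies on the boundary. On the same event, their error is at least the smaller of $c\delta/T$ and the OLS error.

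\section{Conclusion}

We determined the minimax sample complexity of identifying a stable linear system of fixed dimension, for every known noise pdf that is bounded above and below on an interval. In this class, the rate $1/T$ is optimal precisely under an $L^2$ regularity condition, and a summability criterion describes how much faster the error can decay. Our lower bound uses $f\ge m$, and our constants do not track $n$. Densities that vanish on part of the interval, and the sharp dependence on $n$ for a general density, are not treated here.

\section*{Appendix}

Each $\A\in\Ac$ has a power of norm less than one, and this persists in a neighborhood of $\A$. By compactness, $\sum_k\|\A^k\|_2$ is bounded on $\Ac$. Hence all states lie almost surely in a cube $\Xc=[-b_0,b_0]^n$ that depends only on $\Ac$. Fix $b\ge b_0$ such that $\|\A\x\|_\infty+1\le b$ for all $\A\in\Ac$ and $\x\in\Xc$. Recall that $L=\ln(1/\delta)\ge\ln2$.

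\subsection*{A. Properties of the Smoothed Density}

Let $S=|\hat f|^2/(2\pi)$ and $W_r(\xi)=\hat k_r(\xi)=1/(1+r^2\xi^2)$. Then
\begin{equation}\label{W}
\cE(r)=\int SW_r\,d\xi,\qquad W_s-W_r=(r^2-s^2)\,\xi^2\,W_sW_r .
\end{equation}
In particular, $\cE$ is continuous and strictly decreasing on $[0,\infty)$, and $0\le\cE\le\|f\|^2\le M$.

\begin{lemma}\label{lem:basic}
Let $r,\epsilon,\kappa\in(0,1]$ and $0\le s\le r$.
\begin{enumerate}
\item[(i)] $\|f_s-f_r\|^2\le\cE(s)-\cE(r)$.
\item[(ii)] $\frac34r^2\|f_r'\|^2\le\cE(r/2)-\cE(r)\le3r^2\|f_r'\|^2$.
\item[(iii)] $f_r\ge m/3$ on $[-1,1]$, and $f_r(\pm w)=f_r(\pm1)e^{-(w-1)/r}$ for $w\ge1$. Moreover, $\cE(r/2)-\cE(r)\ge cr$.
\item[(iv)] $L/M\le\lambda(r)\le CL/r$. Also, $\lambda(\kappa r)\le\kappa^{-2}\lambda(r)$ and $N_f(\kappa\epsilon,\delta)\le\kappa^{-2}N_f(\epsilon,\delta)$.
\item[(v)] With $\omega_k=\cE(2^{-k-1})-\cE(2^{-k})$ for $k\ge0$,
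\[
\lambda(2^{-k})\asymp\inf_{j\ge1}\frac{j+L}{\omega_k+\dots+\omega_{k+j-1}},\qquad
N_f(2^{-k},\delta)\asymp\max_{0\le i\le k}\lambda(2^{-i}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from Plancherel's identity and $0\le W_s-W_r\le1$. Part (ii) follows from \eqref{W}, the identity $\|f_r'\|^2=\int S\xi^2W_r^2$, and $W_r\le W_{r/2}\le4W_r$.

For $|w|\le1$, we have $\int_{-1}^1k_r(w-v)\,dv\ge(1-e^{-2/r})/2\ge1/3$. The formula for the tails is immediate from the form of $k_r$. Integrating over $w\ge1$ gives $r^2\|f_r'\|^2\ge f_r(1)^2r/2$. Together with (ii), this proves (iii).

In (iv), the lower bound uses $\cE\le M$, and the upper bound uses $s=r/2$ and (iii). By \eqref{W}, $\cE(\kappa s)-\cE(\kappa r)\ge\kappa^2(\cE(s)-\cE(r))$, which gives both scaling inequalities.

For (v), round $s$ down to the form $2^{-k-j}$. This increases the denominator in the definition of $\lambda$, and at most doubles the numerator because $L\ge\ln2$. The second relation follows from $\lambda(r)\le4\lambda(2^{-i})$ for $r\in[2^{-i-1},2^{-i}]$.
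\end{proof}

\subsection*{B. Averaging over Two Time Steps}

The next lemma says that a high-frequency component of a two-step transition density is, for most parameters, almost orthogonal to any fixed function. It is in the spirit of velocity averaging \cite{golse}, with the difference that the parameter enters two rough factors.

\begin{lemma}\label{lem:avg}
Let $e\in L^2(\Rb)$ be real, let $\alpha:\Xc\to\Rb$ be measurable, and set
\[
\Phi_{\theta,\x}(z,w)=f\big(z-\theta x^{(1)}\big)\,e\big(w-\theta(\alpha(\x)+z)\big).
\]
Let $V_\x\in L^2(\Rb^2)$ be real, measurable in $\x$, and independent of $\theta$, with $\|V_\x\|\le1$. If $\theta$ is uniform on $[0,r]$, then
\[
\Eb\int_\Xc|\langle V_\x,\Phi_{\theta,\x}\rangle|\,d\x\le C\Big(\int|\hat e(\xi)|^2\,|r\xi|^{-1/3}d\xi\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\theta'$ be an independent copy of $\theta$, and let $\Delta=\theta-\theta'$. For fixed $\x$, let $\chi(\theta)$ be the sign of $\langle V_\x,\Phi_{\theta,\x}\rangle$. Then
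\begin{equation}\label{ttstar}
\Eb|\langle V_\x,\Phi_{\theta,\x}\rangle|\le\big\|\Eb[\chi(\theta)\Phi_{\theta,\x}]\big\|\le\big(\Eb|\langle\Phi_{\theta,\x},\Phi_{\theta',\x}\rangle|\big)^{1/2}.
\end{equation}
Define $F(v,\omega)=\int f(z)f(z+v)e^{\mathrm i\omega z}dz$. Applying Plancherel's identity in $w$ and then integrating in $z$, we obtain
\begin{equation}\label{gram}
|\langle\Phi_{\theta,\x},\Phi_{\theta',\x}\rangle|\le\frac1{2\pi}\int|\hat e(\xi)|^2\,\big|F(\Delta x^{(1)},\Delta\xi)\big|\,d\xi .
\end{equation}
We have $|F|\le M$, and $\int|F(v,\omega)|^2d\omega\le2\pi M^3$ for every $v$. The variable $\Delta$ takes values in $[-r,r]$ and has density at most $1/r$. For $\sigma>0$ and $\xi\ne0$, the substitution $v=\Delta y$ gives
\[
\Eb\Big[\one\{|\Delta|>\sigma r\}\int_{-b}^b|F(\Delta y,\Delta\xi)|^2dy\Big]
\le\frac1{\sigma r^2}\int_{-br}^{br}\int_\Rb|F(v,\Delta\xi)|^2\,d\Delta\,dv
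\le\frac{4\pi bM^3}{\sigma r|\xi|}.
\]
The event $|\Delta|\le\sigma r$ has probability at most $2\sigma$. By the Cauchy--Schwarz inequality, with $\sigma=|r\xi|^{-1/3}$,
\begin{equation}\label{amb}
\Eb\int_{-b}^b|F(\Delta y,\Delta\xi)|\,dy\le C\sigma+C(\sigma r|\xi|)^{-1/2}\le C|r\xi|^{-1/3}.
\end{equation}
Integrate \eqref{ttstar} over $\Xc$, apply the Cauchy--Schwarz inequality in $\x$, and insert \eqref{gram} and \eqref{amb}.
\end{proof}

\subsection*{C. Proof of Theorem~\ref{thm:lower}}

Let $\A_0$ be an interior point of $\Ac$. Set $\A_\theta=\A_0+\theta\mathbf e_1\mathbf e_1^\top$ and $\alpha(\x)=(\A_0\x)^{(1)}$. Choose $r_0\in(0,1/b]$ such that $\A_\theta\in\Ac$ for $0\le\theta\le r_0$. We will find constants $\eta,\kappa\in(0,1)$ with the following property:
\begin{equation}\label{claim}
r\le r_0,\quad T\le\eta\lambda(r)\quad\Longrightarrow\quad
\sup_{0\le\theta\le r}\Pb_{\A_\theta}\big(\|\hat\A_T-\A_\theta\|_2>\kappa r\big)>\delta\quad\text{for every }\hat\A_T .
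\end{equation}
This proves the theorem with $\epsilon_0=\kappa r_0$. Indeed, \eqref{goal} then forces $T>\eta\lambda(r)$ for all $r\in[\epsilon/\kappa,r_0]$. By Lemma~\ref{lem:basic}(iv), $\lambda(r)\le C\lambda(r_0)$ on $[r_0,1]$, so $T\ge cN_f(\epsilon/\kappa,\delta)\ge c\kappa^2N_f(\epsilon,\delta)$.

Fix $r\le r_0$. For $j\ge1$, put $r_j=2^{-j}r$ and $h_j=(j+L)/\lambda(r)$. The definition of $\lambda(r)$ gives
\begin{equation}\label{hj}
\cE(r_j)-\cE(r)\le h_j .
\end{equation}
Let $g=f_r$, $I=[-1-br,1+br]$, and $q=\one_I/g$. By Lemma~\ref{lem:basic}(ii), (iii), and \eqref{hj}, $g$ is a positive pdf with
\begin{equation}\label{g}
g\le M,\qquad q\le C,\qquad r^2\|g'\|^2\le Ch_1,\qquad\int_{\Rb\setminus I}g\le Cr\le Ch_1 .
\end{equation}

\textbf{Step 1: A recursion for the moments.}
Let $\Qb$ be the law of the system with matrix $\A_0$ in which the first noise coordinate has pdf $g$ and the others have pdf $f$. With $z_k=x_{k+1}^{(1)}-\alpha(\x_k)$, the likelihood ratio of $\Pb_{\A_\theta}$ to $\Qb$ up to time $t$ is
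\[
\Lambda_{\theta,t}=\prod_{k=0}^{t-1}\frac{f(z_k-\theta x_k^{(1)})}{g(z_k)} .
\]
Fix $p\in\{2,3\}$ and $\theta_1,\dots,\theta_p\in[0,r]$. Define
\[
\mu_t(\cdot)=\Eb_\Qb\Big[\one\{\x_t\in\cdot\}\prod_{i=1}^p\Lambda_{\theta_i,t}\Big],\qquad Z_t=\mu_t(\Rb^n).
\]
Then $Z_0=1$. The measure $\mu_t$ is absolutely continuous with respect to the law of $\x_t$ under $\Pb_{\A_{\theta_1}}$, so it is concentrated on $\Xc$. We obtain $\mu_{t+1}$ from $\mu_t$ through the kernel
\begin{equation}\label{kernel}
g(z)^{1-p}\prod_{i=1}^pf\big(z-\theta_ix^{(1)}\big)\prod_{l=2}^nf\big(y^{(l)}-(\A_0\x)^{(l)}\big),\qquad z=y^{(1)}-\alpha(\x).
\end{equation}
For $\x\in\Xc$, the kernel vanishes unless $z\in I$ and $|y^{(1)}|\le b$, and it is at most $C$ by \eqref{g}. Its integral over $\mathbf y$ is $1+u(x^{(1)})$, where
\[
1+u(y)=\int g(w)^{1-p}\prod_{i=1}^pf(w-\theta_iy)\,dw,\qquad|y|\le b .
\]
The supports of these $p$ translates of $f$ share an interval of length at least $2-br\ge1$. Hence $m^pM^{1-p}\le1+u\le C$, and
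\begin{equation}\label{ratio}
c\le Z_{t+1}/Z_t\le C\qquad(t\ge0).
\end{equation}
For a bounded function $\psi$ on $[-b,b]$ and $\x\in\Xc$, write
\[
(\Kc\psi)(\x)=\int q(z)^{p-1}\prod_{i=1}^pf\big(z-\theta_ix^{(1)}\big)\,\psi(\alpha(\x)+z)\,dz,\qquad B=\int_\Xc|\Kc u|\,d\x .
\]
For $t\ge2$, we have $Z_{t+1}-Z_t=\int u(x^{(1)})\,d\mu_t=\int\Kc u\,d\mu_{t-1}$. Since \eqref{kernel} is bounded, $\mu_{t-1}$ has Lebesgue density at most $CZ_{t-2}\le CZ_t$. Thus $|Z_{t+1}/Z_t-1|\le CB$. By \eqref{ratio}, it follows that $|\ln(Z_{t+1}/Z_t)|\le CB$. Using \eqref{ratio} alone for $t=0,1$, we conclude that
\begin{equation}\label{lnZ}
|\ln Z_T|\le C+CTB .
\end{equation}

\textbf{Step 2: Bounding $B$ scale by scale.}
Now let $\theta_1,\dots,\theta_p$ be independent and uniform on $[0,r]$, with probability and expectation denoted by $\mathsf P$ and $\mathsf E$. For $1\le j\le\infty$, with $r_\infty=0$, and for $|v|\le br$, define
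\[
D_j(w,v)=f_{r_j}(w-v)-g(w).
\]
Then $|D_j|\le M$. For finite $j$, Lemma~\ref{lem:basic}(i), \eqref{hj}, and \eqref{g} give
\begin{equation}\label{Dj}
\|D_j(\cdot,v)\|\le\|f_{r_j}-g\|+|v|\,\|g'\|\le C\sqrt{h_j}.
\end{equation}
Set
\[
U_j(y)=\sum_{J\subseteq\{1,\dots,p\},\ |J|\ge2}\ \int q(w)^{|J|-1}\prod_{i\in J}D_j(w,\theta_iy)\,dw .
\]
Expand the product in $1+u(y)=\int g\prod_i(1+D_\infty(w,\theta_iy)/g)\,dw$. The linear terms integrate to zero, and $D_\infty=-g$ outside $I$. Hence $|u-U_\infty|\le Ch_1$ by \eqref{g}. By \eqref{Dj}, $|U_j|\le Ch_j$ for finite $j$. Also, $U_j\to U_\infty$ uniformly, because $f_{r_j}\to f$ in $L^2$. Since $|\Kc\psi|\le C\sup|\psi|$, for every $k\ge1$ we get
\begin{equation}\label{Bsplit}
B\le Ch_k+\sum_{j>k}\int_\Xc|\Kc(U_j-U_{j-1})|\,d\x .
\end{equation}

Let $j\ge2$ and $e_j=f_{r_j}-f_{r_{j-1}}$. Replacing $D_{j-1}$ by $D_j$ one factor at a time writes $U_j(y)-U_{j-1}(y)$ as a sum of at most nine terms of the form
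\[
\int H(w,y)\,e_j(w-\theta_iy)\,dw .
\]
Here $H$ is a power of $q$ times one or two factors $D_j$ or $D_{j-1}$. It does not depend on $\theta_i$, and $\|H(\cdot,y)\|^2\le Ch_j$ for $|y|\le b$. Applying $\Kc$ to such a term gives $\langle V_\x,\Phi_{\theta_i,\x}\rangle$, where $\Phi$ is as in Lemma~\ref{lem:avg} with $e=e_j$, and
\[
V_\x(z,w)=q(z)^{p-1}\prod_{l\ne i}f\big(z-\theta_lx^{(1)}\big)\,H(w,\alpha(\x)+z).
\]
At least one factor $f$ remains in $V_\x$, and it restricts $z$ to $|\alpha(\x)+z|\le b$. Thus $\|V_\x\|^2\le Ch_j$, and $V_\x$ does not depend on $\theta_i$.

Next, $0\le W_{r_j}-W_{r_{j-1}}\le\min\{1,r_{j-1}^2\xi^2\}\le|r_{j-1}\xi|^{1/3}$. Therefore
\[
\int|\hat e_j|^2|r\xi|^{-1/3}d\xi\le C2^{-j/3}\int S\,(W_{r_j}-W_{r_{j-1}})\,d\xi\le C2^{-j/3}h_j .
\]
Apply Lemma~\ref{lem:avg} conditionally on $(\theta_l)_{l\ne i}$. The $j$th summand in \eqref{Bsplit} then has expectation at most $C2^{-j/6}h_j$. Since $h_j\le(1+j-k)h_k$ for $j>k$, the whole sum has expectation at most $C2^{-k/6}h_k$. Markov's inequality yields
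\begin{equation}\label{Btail}
\mathsf P(B>Ch_k)\le C2^{-k/6}\qquad(k\ge1).
\end{equation}

If $T\le\eta\lambda(r)$, then $Th_k\le\eta(k+L)$. We fix $\eta$ so small that \eqref{lnZ} and \eqref{Btail} imply, for both values of $p$,
\[
\mathsf P\Big(|\ln Z_T|>C+\frac{k+L}{20}\Big)\le C2^{-k/6}\qquad(k\ge1).
\]
Write $Z^{[p]}$ for $Z_T$. Since $1/10<(\ln2)/6$, summing over $k$ gives the first bound below. Taking $k$ to be a large constant gives the second:
\begin{equation}\label{moments}
\mathsf E\big[(Z^{[p]})^2\big]\le C\delta^{-1/10},\qquad\mathsf P\big(Z^{[2]}\ge c\,\delta^{1/20}\big)\ge\tfrac34 .
\end{equation}

\textbf{Step 3: From moments to estimation.}
Let $\hat\theta$ be the $(1,1)$ entry of $\hat\A_T-\A_0$, so that $|\hat\theta-\theta|\le\|\hat\A_T-\A_\theta\|_2$. For $\kappa\le1/16$, define
\[
\bar\Lambda=\frac1r\int_0^r\Lambda_{\theta,T}\,d\theta,\qquad
Y=\frac1r\int_0^r\Lambda_{\theta,T}\,\one\{|\hat\theta-\theta|>\kappa r\}\,d\theta .
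\]
The supremum in \eqref{claim} is at least $\Eb_\Qb Y$. If $|\theta_1-\theta_2|>r/8$, then $\hat\theta$ misses one of the two by more than $\kappa r$. This separation has probability at least $3/4$, so \eqref{moments} gives
\[
2\,\Eb_\Qb[\bar\Lambda Y]\ge\mathsf E\big[Z^{[2]}\one\{|\theta_1-\theta_2|>r/8\}\big]\ge c\,\delta^{1/20}.
\]
On the other hand, $Y\le\bar\Lambda$ and $\Eb_\Qb\bar\Lambda^3=\mathsf EZ^{[3]}\le C\delta^{-1/20}$. By the Cauchy--Schwarz inequality,
\[
\Eb_\Qb Y\ge\frac{(\Eb_\Qb[\bar\Lambda Y])^2}{\Eb_\Qb\bar\Lambda^3}\ge c\,\delta^{3/20}.
\]
This exceeds $\delta$ when $\delta\le\delta_0$, for a constant $\delta_0>0$ that does not depend on $\kappa$.

For $\delta_0<\delta\le1/2$, note that two parameters within $\kappa r$ of $\hat\theta$ are within $2\kappa r$ of each other. Since $\Eb_\Qb\bar\Lambda=1$,
\[
(1-\Eb_\Qb Y)^2\le\Eb_\Qb(\bar\Lambda-Y)^2\le\mathsf E\big[Z^{[2]}\one\{|\theta_1-\theta_2|\le2\kappa r\}\big]\le C\delta_0^{-1/20}\sqrt\kappa .
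\]
Choose $\kappa$ so that the right side is less than $1/4$. Then $\Eb_\Qb Y>1/2\ge\delta$, which proves \eqref{claim}. \hfill$\square$

\subsection*{D. Proof of Theorem~\ref{thm:upper}}

By the scaling inequality in Lemma~\ref{lem:basic}(iv), it suffices to obtain error $C\epsilon$ from $T\ge CN_f(\epsilon,\delta)$ samples. Since $N_f\ge(\ln2)/M$, we may assume $T\ge2$.

\textbf{Step 1: Choosing the resolution.}
Let $\bar\lambda=2N_f(\epsilon,\delta)$, and let $s$ maximize $\Psi(r)=\bar\lambda\cE(r)+\ln r$ over $(0,1]$. A maximizer exists because $\cE$ is bounded and continuous. For $r\in[\epsilon,1]$, the inequality $\bar\lambda>\lambda(r)$ provides $s'<r$ with $\Psi(s')>\Psi(r)+L$. Hence $s<\epsilon$, and $\Psi(s)\ge\Psi(r)+L$ on $[\epsilon,1]$.

Define the nondecreasing function $G(r)=\int SW_s\min\{1,r^2\xi^2\}\,d\xi$. By \eqref{W}, $G(r)\ge\cE(s)-\cE(r)$ for $r\ge s$. Also, $G(s)\le2s^2\|f_s'\|^2\le\frac83(\cE(s/2)-\cE(s))$, and $\Psi(s/2)\le\Psi(s)$. We obtain
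\begin{equation}\label{G}
G(s)\le\frac2{\bar\lambda},\qquad G(r)\ge\frac{\ln(r/s)+L}{\bar\lambda}\quad(\epsilon\le r\le1).
\end{equation}

\textbf{Step 2: Exponential moments.}
This step holds for any $s>0$. For $w\sim f$ and $v\in\Rb$, let $X=f_s(w+v)-f_s(w)$. Then $|X|\le M$, and
\[
\gamma(v):=-\Eb X=\int SW_s(1-\cos\xi v)\,d\xi\in[0,M],\qquad
\Eb X^2\le M\|f_s(\cdot+v)-f_s\|^2\le2M\gamma(v).
\]
Take $\beta=1/(4M)$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives
\begin{equation}\label{mgf}
\Eb e^{\beta X}\le e^{-\beta\gamma(v)/2},\qquad\Eb e^{-\beta X}\le e^{3\beta\gamma(v)/2}.
\end{equation}
Fix a row $\mathbf a_i$ of $\A$, and write $\bd=\mathbf a_i-\bv$ for a candidate $\bv$. Up to a term that does not depend on $\bv$, the objective in \eqref{est} is
\[
\Gamma(\bd)=\sum_{t=0}^{T-1}\big[f_s(w_t^{(i)}+\bd^\top\x_t)-f_s(w_t^{(i)})\big].
\]
Let $\Sigma=\sum_{t<T}\gamma(\bd^\top\x_t)$. Successive conditioning and \eqref{mgf} give $\Eb e^{\beta\Gamma(\bd)+\beta\Sigma/2}\le1$. By the Cauchy--Schwarz inequality, $\Eb e^{\beta\Gamma(\bd)/2}\le(\Eb e^{-\beta\Sigma/2})^{1/2}$.

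The pdf $f$ contains the uniform pdf with mixture weight $2m$. Thus $1-|\hat f(\xi)|\ge2m(1-|\sin\xi|/|\xi|)\ge c\min\{1,\xi^2\}$. Using the largest coordinate of $\bd$, we find for $t\ge1$ that
\[
\Eb\big[\gamma(\bd^\top\x_t)\mid\x_0,\dots,\x_{t-1}\big]\ge\int SW_s\Big(1-\prod_{l=1}^n|\hat f(\xi d^{(l)})|\Big)d\xi\ge c\,G(\|\bd\|_2).
\]
Apply $e^{-y}\le1-y/2$ for $y\in[0,1]$ and condition successively once more. This yields
\begin{equation}\label{far}
\Eb e^{\beta\Gamma(\bd)/2}\le\exp\big(-cT\,G(\|\bd\|_2)\big).
\end{equation}

\textbf{Step 3: Union bound.}
The grid in \eqref{est} contains a point whose error $\bd_0$ satisfies $\|\bd_0\|_2\le\sqrt n\,s$. Then $|\bd_0^\top\x_t|\le Cs$, so $\gamma(\bd_0^\top\x_t)\le CG(s)\le C/\bar\lambda$. By \eqref{mgf} and Jensen's inequality, $\Eb e^{-\beta\Gamma(\bd_0)/2}\le e^{CT/\bar\lambda}$.

Let $R\ge1$ be a large constant. Consider a grid point with $\|\bd\|_2\ge2DR\epsilon$, and put $r=\|\bd\|_2/(2D)$. Then $R\epsilon\le r\le\min\{1,\|\bd\|_2\}$. Markov's inequality, the Cauchy--Schwarz inequality, \eqref{G}, and \eqref{far} give constants $c_1,C_1$, independent of $R$, such that
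\[
\Pb\big(\Gamma(\bd)\ge\Gamma(\bd_0)\big)\le\Eb e^{\beta(\Gamma(\bd)-\Gamma(\bd_0))/4}
\le\exp\Big(-\frac T{\bar\lambda}\big[c_1(\ln(r/s)+L)-C_1\big]\Big).
\]
Take $c_1\ln R\ge2C_1$ and $T\ge2(n+1)\bar\lambda/c_1$. Since $r/s\ge R$, the last bound is at most $\delta(s/r)^{n+1}=\delta(2Ds/\|\bd\|_2)^{n+1}$. The vectors $\bd/s$ lie in a translate of $\mathbb Z^n$ and have norm at least $2DR$. These bounds therefore sum to at most $C\delta/R$, which is at most $\delta/n$ for large $R$. With probability at least $1-\delta$, every row then has error less than $2DR\epsilon$, and $\|\hat\A_T-\A\|_2\le2\sqrt n\,DR\epsilon$. \hfill$\square$

\medskip
\emph{All stable scalar systems.} The bound on the states was used only to get $|\bd_0^\top\x_t|\le Cs$. For $n=1$ and any $a\in(-1,1)$, we have $|x_t|\le T$. Keep the smoothing scale $s$, take $D=2$, and refine the grid to mesh $s/T$. The union bound grows by a factor $T$, which we absorb by replacing $\delta$ with $\delta/T$. Since $N_f(\epsilon,\delta/T)\le C(\ln T)N_f(\epsilon,\delta)$ for $T\ge2$, the condition $T\ge C(\ln T)N_f(\epsilon,\delta)$ suffices uniformly over $|a|<1$. For the chirp in \eqref{chirp}, this is polylogarithmic in $1/\epsilon$. Hence \cite[Theorem~1]{zeng} also fails when its infimum runs over all stable scalar systems.

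\subsection*{E. Proofs of Theorems~\ref{thm:valid} and~\ref{thm:range}}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
Constants in this proof may depend on $f$. Under (a),
\[
\cE(0)-\cE(r)=\frac12\int\|f(\cdot+h)-f\|^2\,k_r(h)\,dh\le Cr .
\]
Thus $\lambda(r)\ge cL/r$. With Lemma~\ref{lem:basic}(iv), this gives $N_f\asymp L/\epsilon$, and (b) follows from Theorems~\ref{thm:lower} and~\ref{thm:upper}. Clearly, (b) implies (c).

Assume (c), and let constants depend on $\delta$ as well. By Theorem~\ref{thm:upper}, for each small $\epsilon$ there is $r\in[\epsilon,1]$ with $\lambda(r)\ge c/\epsilon$. Lemma~\ref{lem:basic}(iv) forces $r\le C\epsilon$. Hence
\[
\cE(\epsilon/2)-\cE(\epsilon)\le\cE(\epsilon/2)-\cE(r)\le\frac{\ln(2r/\epsilon)+L}{\lambda(r)}\le C\epsilon .
\]
Summing over $\epsilon,\epsilon/2,\dots$ gives $\cE(0)-\cE(\epsilon)\le C\epsilon$. Since $2(1-\cos y)\le\min\{4,y^2\}\le5y^2/(1+y^2)$, we get
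\[
\|f(\cdot+h)-f\|^2\le5\big(\cE(0)-\cE(|h|)\big)\le C|h|
\]
for small $|h|$. The left side is always at most $2M$, so (a) holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
\textbf{Step 1: Summability.}
For every $r\in(0,1]$, there is $s\in(0,r/2]$ with
\[
\cE(s)-\cE(r)\ge\frac{\ln(r/s)}{2\lambda(r)} .
\]
To see this, choose $s$ that attains the infimum defining $\lambda(r)$ within a factor of two. If $s>r/2$, replace it by $r/2$ and use $L\ge\ln2$. Iterating from $s_0=1$ produces a sequence $s_i\downarrow0$. Since $N_f(\epsilon,\delta)\ge\lambda(s_i)$ for $\epsilon\le s_i$,
\[
\int_0^1\frac{d\epsilon}{\epsilon\,N_f(\epsilon,\delta)}\le\sum_{i\ge0}\frac{\ln(s_i/s_{i+1})}{\lambda(s_i)}\le2\sum_{i\ge0}\big(\cE(s_{i+1})-\cE(s_i)\big)\le2M .
\]
The integral over $[2^{-k},2^{-k+1}]$ is at least $(\ln2)/N_f(2^{-k},\delta)$. Part (a) now follows from Theorem~\ref{thm:lower}.

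\textbf{Step 2: One oscillation.}
For $\psi\in L^2(\Rb)$, let $[\psi]_r=r\|(\psi*k_r)'\|$. This seminorm corresponds to the Fourier multiplier $(|r\xi|+|r\xi|^{-1})^{-1}$. By Lemma~\ref{lem:basic}(ii), $\omega_k\asymp[f]_{2^{-k}}^2$. The uniform pdf satisfies $[\frac12\one_{[-1,1]}]_r\le r\|k_r\|=\sqrt r/2$.

Let $I\subseteq[0,1]$ be an interval of length $a$, let $\nu a$ be a positive integer, and set
\[
\phi(w)=\zeta\sin\big(2\pi\nu(|w|-\inf I)\big)\,\one\{|w|\in I\}.
\]
Then $\phi$ is even and Lipschitz, $\|\phi\|^2=\zeta^2a$, and $\|\phi'\|=2\pi\nu\|\phi\|$. Its antiderivative $P(w)=\int_{-\infty}^w\phi$ vanishes unless $|w|\in I$, and $\|P\|\le\|\phi\|/\nu$. By Plancherel's identity,
\[
[\phi]_r\le\min\{r\|\phi'\|,\ \|P\|/r\},\qquad
|\langle f,\phi\rangle|\le[f]_r\big(r\|\phi'\|+\|P\|/r\big).
\]
Therefore
\begin{equation}\label{osc}
[\phi]_r\le C\|\phi\|\min\Big\{r\nu,\frac1{r\nu}\Big\},\qquad
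[f]_r\ge c\,\frac{|\langle f,\phi\rangle|}{\|\phi\|}\min\Big\{r\nu,\frac1{r\nu}\Big\}.
\end{equation}

\textbf{Step 3: The construction.}
Constants in this step may depend on $(\tau_k)$, $\zeta$, and $\delta$. Partition $[0,1/2)$ into consecutive intervals $I_k$, $k\ge0$, with lengths $a_k$ proportional to $1/\tau_k$. Since $a_k\ge2^{-k}a_0$, the frequencies $\nu_k=\lceil2^ka_k\rceil/a_k$ satisfy $\nu_k\asymp2^k$. Let $\phi_k$ be the oscillation of Step~2 on $I_k$ with frequency $\nu_k$, and set
\[
f=\tfrac12\one_{[-1,1]}+\sum_{k\ge0}\phi_k .
\]
The $\phi_k$ have integral zero and are nonzero on disjoint sets. Hence $f$ is a pdf of the form stated in (b), and $\langle f,\phi_k\rangle=\|\phi_k\|^2\asymp1/\tau_k$. The second inequality in \eqref{osc} gives $[f]_{2^{-k}}\ge c\tau_k^{-1/2}$. The first, together with $\tau_k\le2^{|j-k|}\tau_j$, gives
\[
[f]_{2^{-k}}\le2^{-k/2}+C\sum_{j\ge0}2^{-|j-k|}\tau_j^{-1/2}\le C\tau_k^{-1/2}.
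\]
We have shown that
\begin{equation}\label{octave}
\omega_k\asymp1/\tau_k,
\end{equation}
with constants that do not involve $\delta$. As $(\tau_k)$ is nondecreasing, $\omega_k+\dots+\omega_{k+j-1}\le Cj/\tau_k$. Lemma~\ref{lem:basic}(v) now gives $\lambda(2^{-k})\asymp\tau_k$ and $N_f(2^{-k},\delta)\asymp\tau_k$. Theorems~\ref{thm:lower} and~\ref{thm:upper} complete the proof of (b).

In the final assertion, necessity follows from (a). For sufficiency, define $\tau_0'=\tau_0$ and $\tau_{k+1}'=\min\{2\tau_k',\tau_{k+1}\}$. Then $\tau_k'\le\tau_k$, $\tau_k'\le\tau_{k+1}'\le2\tau_k'$, and $1/\tau_k'\le\sum_{j\le k}2^{j-k}/\tau_j$. Thus $\sum_k1/\tau_k'<\infty$, and (b) applies to $(\tau_k')$.
\end{proof}

\subsection*{F. Derivation of the Examples}

For the chirp, \eqref{octave} gives $\omega_k+\dots+\omega_{k+j-1}\asymp\min\{j,k+1\}(k+1)^{-\beta}$. By Lemma~\ref{lem:basic}(v), $N_f(2^{-k},\delta)\asymp(k+1)^{\beta-1}(k+1+L)$. This proves \eqref{chirp}.

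For the single frequency, \eqref{osc} and Lemma~\ref{lem:basic}(iii) give $\omega_k\asymp2^{-k}+4^{-|k-\ell|}$. Fix $\delta$ and apply Lemma~\ref{lem:basic}(v) in three ranges.
\begin{itemize}
\item For $k\le\ell$, the choices $j=1$ and $j=\ell-k+1$ give $\lambda(2^{-k})\le C\min\{2^k,\ell\}$.
\item For $k\le\ell/4$, the denominator is at most $C2^{-k}$ when $j\le\ell/4$, and it is always at most $M$. Hence $\lambda(2^{-k})\ge c\min\{2^k,\ell\}$.
\item For $k\ge\ell$, geometric decay gives $\lambda(2^{-k})\asymp1/\omega_k\asymp\min\{2^k,4^{k-\ell}\}$.
\end{itemize}
Taking the running maximum yields $N_f(2^{-k},\delta)\asymp\min\{2^k,\ell+4^{k-\ell}\}$, which proves \eqref{single}.

Finally, two matrices at distance at least $1/\nu$ differ in some row by a vector $\bd$ with $\|\bd\|_2\ge s/\sqrt n$, where $s=1/\nu$. For this $s$, we have $G(\|\bd\|_2)\ge G(s)/n\ge[f]_s^2/n\ge c$. By \eqref{far}, comparing the objective of \eqref{est} at the two rows is a test that errs with probability at most $e^{-cT}$, for $T\ge2$, under either matrix.

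\end{document}
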